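# A Short Proof of the Shen–Lebair Convergence Theorem for Shape Restricted Smoothing Splines

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shen and Lebair reduced the computation of a control constrained smoothing spline to a nonsmooth equation for its initial state, and solved this equation by a modified Newton's method with line search. They proved that the iterates accumulate at the solution when the constraint is polyhedral, the design points satisfy a rank condition, the penalty parameter exceeds a threshold, and the step sizes stay bounded away from zero. We give a short, self-contained proof of this theorem. One summation by parts shows that the map defining the equation is bi-Lipschitz. The same estimate provides the Newton directions, the small perturbations required by the algorithm, and the convergence of the whole sequence of iterates. We keep the polyhedral, rank and step size assumptions, but need no threshold on the penalty parameter.

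## 1 Introduction

A smoothing spline balances fidelity to data against the size of a derivative [11]. If that derivative is viewed as the input of a linear system, the spline solves an optimal control problem [2]. Shape restrictions such as monotonicity and convexity then become constraints on the control, and the optimality conditions become nonsmooth.

Newton-type methods for convex smoothing splines were studied by Elfving and Andersson [3] and by Dontchev, Qi and Qi [1]. In constrained optimal control, Wachsmuth [10] proves global convergence of a semismooth Newton's method applied to a dual problem, and Jones, Liao-McPherson and Nicotra [7] prove local convergence of a method in function space. These works concern equations and iterations different from those considered here.

Shen and Lebair [9] treat general linear dynamics through an equation $H(z)=0$ whose only unknown is the initial state. They solve it by Pang's damped Newton's method [8], with an added step that moves each iterate off a set of degenerate points. Their main result [9, Theorem 5.2] states that the iterates have an accumulation point solving the equation. It assumes a polyhedral constraint, observability, a rank condition **H.1**, bounds **H.2** on the mesh and weights, a lower bound on the penalty parameter $\lambda$, and step sizes bounded away from zero. (Statement numbers and comparisons refer to the preprint version of [9].)

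The proof in [9], the only one known to us, rests on three separate arguments. Level sets are bounded by passing to a limit problem on the recession cone of the constraint. Newton directions are obtained by expanding the derivative of $H$ in block triangular matrices and proving diagonal dominance, which is the source of the bound on $\lambda$. Non-degenerate points are constructed by successive perturbations, one sampling interval at a time.

The present paper makes two contributions.

1. *A simpler proof.* All three arguments are replaced by one inequality, Lemma 4.1, whose proof is a summation by parts. We use no result of [9], and no convergence theorem for nonsmooth Newton's methods.

2. *A stronger statement.* For a polyhedral constraint, **H.1** alone makes the algorithm well defined for every $\lambda>0$. If the step sizes are bounded away from zero, as is also assumed in [9], then the entire sequence converges (Theorem 4.1).

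The equation, the algorithm, the notion of non-degeneracy and the use of analyticity in time are taken from [9], and the line search argument is standard [8]. Pairing the difference of two states with the difference of two costates is a familiar device for monotone forward-backward systems; see Hu and Peng [6] and, for deterministic boundary value problems, Wang [12]. What we add is its application to each partial sum of $H$, on a suitable subspace. In this form it also controls the degenerate set.

Section 2 sets up the equation and Section 3 states the algorithm. Section 4 contains the entire convergence proof. Two examples are discussed in Section 5, and Section 6 concludes.

## 2 Shape Restricted Smoothing Splines: The Equation for the Initial State

Let $A\in\mathbb R^{\ell\times\ell}$, $B\in\mathbb R^{\ell\times m}$ and $C\in\mathbb R^{p\times\ell}$, and let $\Omega\subseteq\mathbb R^m$ be nonempty, closed and convex. Fix design points $0=t_0<t_1<\dots<t_n=1$, data $y_i\in\mathbb R^p$, weights $w_i>0$ and a penalty parameter $\lambda>0$. Vector norms are Euclidean. The shape restricted smoothing spline is the output $Cx(t)$ of the trajectory that minimizes

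$$
J(u,z):=\sum_{i=1}^n w_i\|Cx(t_i)-y_i\|^2+\lambda\int_0^1\|u(t)\|^2dt,\qquad \dot x=Ax+Bu,\quad x(0)=z,
$$

over $z\in\mathbb R^\ell$ and $u\in L_2([0,1];\mathbb R^m)$ with $u(t)\in\Omega$ a.e. Put

$$
C_i:=Ce^{At_i},\qquad K(t):=e^{-At}B,
$$

so that $Cx(t_i)=C_i\big(z+\int_0^{t_i}Ku\,dt\big)$. The rank condition of [9] reads

$$
\textbf{H.1}:\qquad \ker C_1\cap\dots\cap\ker C_n=\{0\}.
$$

It implies that $(C,A)$ is observable, so observability need not be assumed separately.

The Euclidean projection $\Pi$ onto $\Omega$ satisfies

$$
\langle \Pi(s)-s,\ \omega-\Pi(s)\rangle\ge0\qquad\forall\, s\in\mathbb R^m,\ \omega\in\Omega. \tag{1}
$$

Adding two instances of (1) gives

$$
\langle \Pi(s)-\Pi(s'),\ s-s'\rangle\ge\|\Pi(s)-\Pi(s')\|^2. \tag{2}
$$

In particular, $\Pi$ is Lipschitz continuous.

Given $z\in\mathbb R^\ell$, set $\xi_0:=z$ and $v_0:=0$, and define for $k=1,\dots,n$

$$
u(t,z):=\Pi\big(K(t)^Tv_{k-1}\big),\qquad t\in[t_{k-1},t_k), \tag{3}
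$$

$$
\xi_k:=\xi_{k-1}+\int_{t_{k-1}}^{t_k}K(t)\,u(t,z)\,dt, \tag{4}
$$

$$
v_k:=v_{k-1}+\lambda^{-1}w_k\,C_k^T(C_k\xi_k-y_k). \tag{5}
$$

By induction, each $\xi_k$ and each $v_k$ is a Lipschitz function of $z$. Finally, let

$$
H(z):=\lambda v_n(z)=\sum_{i=1}^n w_i\,C_i^T\big(C_i\xi_i(z)-y_i\big).
$$

In the notation of [9, (17)–(20)], $u$ is $u_*$, $C_i\xi_i(z)$ is $\widehat f(t_i,z)$, and $H$ is $H_{y,n}$. The vectors $v_k(z)$ are the same as there.

The following fact from [9] explains why one solves $H(z)=0$. It is not used in the convergence proof, and we verify it for completeness.

**Proposition 2.1.** *Assume **H.1**. If $H(z)=0$, then $(u(\cdot,z),z)$ is the unique minimizer of $J$.*

*Proof.* Write $u=u(\cdot,z)$, let $(u+h,z+d)$ be feasible, and put $\eta_k:=d+\int_0^{t_k}Kh\,dt$. Since $v_0=v_n=0$, summation by parts gives

$$
\sum_{k=1}^n w_k\langle C_k\xi_k-y_k,C_k\eta_k\rangle=\lambda\sum_{k=1}^n\langle v_k-v_{k-1},\eta_k\rangle=-\lambda\sum_{k=1}^n\int_{t_{k-1}}^{t_k}\langle K^Tv_{k-1},h\rangle\,dt .
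$$

Hence $J(u+h,z+d)-J(u,z)$ equals

$$
\sum_{k=1}^n w_k\|C_k\eta_k\|^2+\lambda\int_0^1\|h\|^2dt+2\lambda\sum_{k=1}^n\int_{t_{k-1}}^{t_k}\langle u-K^Tv_{k-1},h\rangle\,dt .
$$

The last term is nonnegative by (1). The first two terms both vanish only if $h=0$ a.e. and $C_kd=0$ for all $k$, in which case $d=0$. □

## 3 The Modified Nonsmooth Newton's Method

In this section $\Omega$ is a nonempty polyhedron. Then $\Pi$ is piecewise affine, and so is

$$
F(q):=B\,\Pi(B^Tq),\qquad q\in\mathbb R^\ell .
$$

Consequently there is a finite family $\Xi$ of polyhedra with nonempty interiors, called *cells*, with the following properties [5, Sections 4.1–4.2]: the cells cover $\mathbb R^\ell$, two distinct cells are disjoint or meet in a common proper face, and $F$ is affine on each cell. As in [9], any such $\Xi$ is fixed, and $q(t,v):=e^{-A^Tt}v$.

**Definition 3.1.** A point $z\in\mathbb R^\ell$ is *non-degenerate* if, for each $k=1,\dots,n-1$, the point $q(t,v_k(z))$ lies in the interior of a cell for all but finitely many $t\in[t_k,t_{k+1}]$. Otherwise $z$ is *degenerate*.

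**Remark 3.1.** This is the notion used in [9], in different words. There a time $t$ is called critical if some cell contains $q(t,v)$ but contains no arc $q([t,t+\varepsilon],v)$ with $\varepsilon>0$. The curve is required to stay in the interior of one cell between consecutive critical times, the ends of the interval being counted among them.

A critical time is an isolated zero of one of the finitely many analytic functions obtained by evaluating the defining inequalities of the cells along the curve. Thus a compact interval contains finitely many critical times, and the requirement of [9] implies ours. Conversely, a boundary point of a cell belongs to two cells, and under Definition 3.1 the curve cannot stay in both for a time interval. Hence every time in $(t_k,t_{k+1})$ at which it meets a boundary is critical. Between critical times it therefore stays in the interior of one cell, by connectedness.

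Let $g(z):=\frac12\|H(z)\|^2$, and let $H'(z;d)$ and $g'(z;d)$ denote one-sided directional derivatives.

**Algorithm 1** (Shen and Lebair [9]). Choose $\beta\in(0,1)$, $\gamma\in(0,\frac12)$ and a non-degenerate $z^0$. For $j=1,2,\dots$, stop if $H(z^{j-1})=0$, and otherwise perform the following steps.

1. Solve $H(z^{j-1})+H'(z^{j-1};d^j)=0$ for $d^j$.
2. Let $\tau_j$ be the largest $\tau\in\{1,\beta,\beta^2,\dots\}$ such that
$$g(z^{j-1})-g(z^{j-1}+\tau d^j)\ge-\gamma\tau\, g'(z^{j-1};d^j),$$
and put $\tilde z^j:=z^{j-1}+\tau_jd^j$.
3. If $\tilde z^j$ is non-degenerate, put $z^j:=\tilde z^j$. Otherwise put $z^j:=\tilde z^j+e^j$, where $e^j$ is sufficiently small and $z^j$ is non-degenerate.

We have set the stopping tolerance to zero, and $\tau_j$ is the step size written $\beta^{m_j}$ in [9]. The words "sufficiently small" are not quantified in the algorithm of [9], and its convergence proof takes the perturbations as small as needed. We require only that

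$$
\|H(z^j)\|\le\|H(\tilde z^j)\|+\tfrac12\gamma\tau_j\|H(z^{j-1})\|+\varepsilon_j \tag{6}
$$

for some numbers $\varepsilon_j\ge0$ that tend to zero. Since $H$ is continuous and $H(z^{j-1})\neq0$, every small enough $e^j$ satisfies (6), even with $\varepsilon_j=0$. Since $H$ is Lipschitz, any sequence of perturbations tending to zero is also allowed.

## 4 Convergence Analysis of the Nonsmooth Newton's Method

For $k=1,\dots,n$, define the subspace

$$
R_k:=\operatorname{range}C_1^T+\dots+\operatorname{range}C_k^T=(\ker C_1\cap\dots\cap\ker C_k)^\perp .
$$

By (5), $v_k(z)\in R_k$ for every $z$. The whole analysis rests on the next lemma.

**Lemma 4.1.** *Let $\Omega$ be nonempty, closed and convex. For each $k=1,\dots,n$ there is $c>0$ such that*

$$
\|d\|\le c\,\|v_k(z+d)-v_k(z)\|\qquad\forall\, z\in\mathbb R^\ell,\ d\in R_k .
$$

*Proof.* Let $\Delta$ denote the value of a quantity at $z+d$ minus its value at $z$. By (4) and (5),

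$$
\begin{aligned}
\langle\Delta\xi_i,\Delta v_i\rangle-\langle\Delta\xi_{i-1},\Delta v_{i-1}\rangle
&=\langle\Delta\xi_i-\Delta\xi_{i-1},\Delta v_{i-1}\rangle+\langle\Delta\xi_i,\Delta v_i-\Delta v_{i-1}\rangle\\
&=\int_{t_{i-1}}^{t_i}\langle\Delta u,K^T\Delta v_{i-1}\rangle\,dt+\frac{w_i}{\lambda}\|C_i\Delta\xi_i\|^2 .
\end{aligned}
$$

The integrand is at least $\|\Delta u\|^2$, by (2) and (3). Summing over $i\le k$ and using $\Delta v_0=0$, we get

$$
\langle\Delta\xi_k,\Delta v_k\rangle\ \ge\ \int_0^{t_k}\|\Delta u\|^2dt+\sum_{i=1}^k\frac{w_i}{\lambda}\|C_i\Delta\xi_i\|^2\ =:\ N^2,\qquad N\ge 0. \tag{7}
$$

Let $M:=\max_{[0,1]}\|K(t)\|$. For $i\le k$, (4) and the Cauchy–Schwarz inequality give $\|\Delta\xi_i-d\|\le MN$, and therefore

$$
\|C_id\|\le\|C_i\Delta\xi_i\|+\|C_i\|MN\le\big(\sqrt{\lambda/w_i}+\|C_i\|M\big)N .
$$

Since $d\mapsto\max_{i\le k}\|C_id\|$ is a norm on $R_k$, we have $\|d\|\le c_1N$ with $c_1>0$ independent of $z$ and $d$. It follows that $\|\Delta\xi_k\|\le(c_1+M)N$. Now (7) yields $N\le(c_1+M)\|\Delta v_k\|$, and the lemma holds with $c=c_1(c_1+M)$. □

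Under **H.1** we have $R_n=\mathbb R^\ell$. The case $k=n$ then provides $\kappa>0$ such that

$$
\|z-z'\|\le\kappa\,\|H(z)-H(z')\|\qquad\forall\,z,z'\in\mathbb R^\ell. \tag{8}
$$

In particular, $H$ has at most one zero, and the level sets of $g$ are bounded. The next two propositions show that Steps 1 and 3 can be carried out.

**Proposition 4.1.** *Let $\Omega$ be a nonempty polyhedron and assume **H.1**. At every non-degenerate $z$, the map $H$ is differentiable and its Jacobian $DH(z)$ is invertible.*

*Proof.* We have $\xi_1=z+\text{const}$, and for $1\le k\le n-1$,

$$
\xi_{k+1}=\xi_k+\Phi_k(v_k),\qquad \Phi_k(v):=\int_{t_k}^{t_{k+1}}e^{-At}F\big(q(t,v)\big)\,dt .
$$

The integrand is Lipschitz in $v$, uniformly in $t$. For all but finitely many $t$, it is affine in $v$ near $v_k(z)$. By dominated convergence, $\Phi_k$ is Fréchet differentiable at $v_k(z)$. By (5) and the chain rule, all $\xi_k$ and $v_k$, and hence $H$, are differentiable at $z$. Taking $z'=z+\tau d$ in (8) and letting $\tau\downarrow0$ gives $\|d\|\le\kappa\|DH(z)d\|$ for all $d$. □

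Below we use the elementary fact that a Lipschitz map from a subset of $\mathbb R^r$ into $\mathbb R^r$ sends Lebesgue null sets to null sets [4, Section 2.4].

**Proposition 4.2.** *Let $\Omega$ be a nonempty polyhedron and assume **H.1**. The degenerate points form a Lebesgue null set in $\mathbb R^\ell$.*

*Proof.* The boundaries of the cells lie in finitely many hyperplanes $\{q:\langle a,q\rangle=\alpha\}$ with $a\ne0$. For each of them, use **H.1** to choose $i$ with $C_ia\neq0$, and put $b:=e^{A(t_i-t_1)}a$. Then $C_1b=C_ia\ne0$.

If $z$ is degenerate, then for some $k\ge 1$ and one of these hyperplanes,

$$
\langle e^{-At}a,\,v_k(z)\rangle=\alpha
$$

holds for infinitely many $t\in[t_k,t_{k+1}]$. By analyticity it holds for all real $t$, and in particular for $t=t_1-t_i$. Thus $z$ belongs to one of the finitely many closed sets

$$
Z:=\{z\in\mathbb R^\ell:\langle b,v_k(z)\rangle=\alpha\}.
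$$

It remains to show that each $Z$ is null. Since $C_1b\ne0$, the vector $b$ is not orthogonal to $R_k$. Hence $P:=\{v\in R_k:\langle b,v\rangle=\alpha\}$ is a hyperplane of $R_k$, and is null in $R_k$. Fix any $z\in\mathbb R^\ell$. By Lemma 4.1, the map $d\mapsto v_k(z+d)$ from $R_k$ into $R_k$ has a Lipschitz inverse on its image. The slice $\{d\in R_k:z+d\in Z\}$ is the image of a subset of $P$ under this inverse, so it is null in $R_k$. Fubini's theorem on $R_k\oplus R_k^\perp$ shows that $Z$ is null. □

We can now prove the main theorem.

**Theorem 4.1.** *Let $\Omega$ be a nonempty polyhedron, let $\lambda>0$ be arbitrary, and assume **H.1**. Consider Algorithm 1 with perturbations that are small in the sense of (6).*

(i) *The algorithm is well defined. Almost every point is an admissible $z^0$, Step 1 has a unique solution, the line search terminates, and almost every small enough $e^j$ is admissible in Step 3.*

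(ii) *If the algorithm does not stop at a zero of $H$ and $\liminf_j\tau_j>0$, then $(z^j)$ converges to a point $z^*$, which is the unique solution of $H(z)=0$. If in addition all $\varepsilon_j=0$, the convergence is R-linear.*

*Proof.* (i) The claims about $z^0$ and Step 3 follow from Proposition 4.2 and the comment after (6). Let $z=z^{j-1}$ be non-degenerate with $H(z)\ne0$. By Proposition 4.1, Step 1 has the unique solution $d^j=-DH(z)^{-1}H(z)$. Consequently $g'(z;d^j)=-2g(z)<0$ and

$$
g(z)-g(z+\tau d^j)=2\tau g(z)+o(\tau).
$$

Since $\gamma<1$, the test in Step 2 holds for all small $\tau>0$.

(ii) Put $r_j:=\|H(z^j)\|$. The test in Step 2 says that $g(\tilde z^j)\le(1-2\gamma\tau_j)g(z^{j-1})$, and so $\|H(\tilde z^j)\|\le(1-\gamma\tau_j)r_{j-1}$. Together with (6), this gives

$$
r_j\le\theta\, r_{j-1}+\varepsilon_j,\qquad \theta:=1-\tfrac12\gamma\inf_i\tau_i\in(0,1).
$$

Hence $r_j\le\theta^jr_0+\sum_{i=1}^j\theta^{j-i}\varepsilon_i$, which tends to zero. By (8), $\|z^i-z^j\|\le\kappa(r_i+r_j)$, so $(z^j)$ is a Cauchy sequence. Its limit $z^*$ satisfies $H(z^*)=0$ by continuity, and is the only zero by (8). Finally, $\|z^j-z^*\|\le\kappa r_j$, which is at most $\kappa\theta^jr_0$ when all $\varepsilon_j$ vanish. □

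The hypotheses of Theorem 4.1 are a subset of those of [9, Theorem 5.2], and its conclusion is stronger. By Proposition 2.1, $z^*$ is the initial state of the shape restricted smoothing spline.

## 5 Examples

The first example shows why (7) pairs $\Delta v_k$ with $\Delta\xi_k$ rather than with the initial displacement $d$.

**Example 5.1.** Consider convex regression, with

$$
A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad C=\begin{bmatrix}1&0\end{bmatrix},\qquad\Omega=[0,\infty).
$$

Take $n=2$, $t_1=\frac12$, $w_1=w_2=\frac12$ and $y_1=y_2=0$, so that **H.1** holds. At $z=(-1,0)^T$, the control (3) is $0$ on $[0,\frac12)$ and $(t-\frac12)/(2\lambda)$ on $[\frac12,1)$. Hence $C_1\xi_1=-1$ and $C_2\xi_2=-1+1/(96\lambda)$. Since $H$ is positively homogeneous here,

$$
\langle H'(z;z),z\rangle=\langle H(z),z\rangle=1-\frac1{192\lambda}.
$$

This is negative for $\lambda<1/192$. Thus positive definiteness of the derivative, which is how invertibility is obtained in [9, Theorem 5.1], can fail for small $\lambda$. Inequality (8) still holds.

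**Example 5.2.** The threshold in [9] is $\lambda\ge\mu^2\rho_1^2\rho_2\rho_t/(4\nu)$. Here $\nu/n\le w_i\le\mu/n$ and $t_{i+1}-t_i\le\rho_t/n$, while $\rho_1$ and $\rho_2$ bound the $\infty$-norms of $Ce^{A(t-s)}$ and of the linear parts of $F$, respectively.

The three numerical examples of [9] have $B$ and $C$ as in Example 5.1, weights $w_i=1/n$, and an interval $\Omega$ with nonempty interior. This forces $\mu,\rho_1,\rho_2,\rho_t\ge1\ge\nu$, so the threshold is at least $1/4$, whereas the computations use $\lambda=10^{-4}$. In each of these examples, $t\mapsto Ce^{At}z$ has at most one zero when $z\neq0$, so **H.1** holds. Theorem 4.1 therefore applies to them, part (ii) being subject to its step size condition.

## 6 Conclusion

The convergence theorem of Shen and Lebair follows from the single inequality (7). For a polyhedral control constraint and under the rank condition **H.1**, their algorithm is well defined for every positive penalty parameter, and its iterates converge whenever the step sizes are bounded away from zero. This last condition is inherited from [9], and we have not removed it.
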